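# The Exact Swap Regret of Combinatorial Bandits at Polynomial Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study swap regret in adversarial combinatorial bandits with $d$ elements and actions of size at most $m$. Kontogiannis, Pollatos, Mertikopoulos and Panageas bounded the swap *pseudo*-regret against an oblivious adversary by $O(T\log(d\log T)/\log T)$, and asked whether realized swap regret can be bounded with high probability. We answer their question with a faster rate. Our oracle-efficient algorithm has realized swap regret $O(T\log(m\log T)/\log(T/d))$ with high probability against adaptive adversaries. We also determine the optimal regret at polynomial horizons, including the leading constant. If $m=d^{\alpha}$, $T=d^{\beta}$ and $(\beta-1)/\alpha$ is positive and not an integer, the minimax swap regret per day converges to $1/\lceil(\beta-1)/\alpha\rceil$.

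## 1 Introduction

**Background on combinatorial bandits.** An instance consists of $d$ elements and a family of $N$ feasible subsets, each of size at most $m$. On each of $T$ days:

1. An adversary secretly assigns rewards to the elements, and the learner picks a feasible subset.
2. The learner earns the total reward of that subset and observes nothing else.

Shortest paths, spanning trees and rankings all fit this model [CL12]. Although $N$ is typically exponential, its logarithm is at most
$$L:=m\log(ed/m).$$
External regret is well understood: its average is small after about $dL$ days [ZL22].

**From external to swap regret: what was known.** Swap regret lets the benchmark replace each action by a different one. It is the notion that leads to correlated equilibria. For unstructured bandits, the number of days it requires is polynomial in $N$ [BM07, Ito20, DDFG24].

Kontogiannis et al. [KPMP26] removed this dependence for combinatorial bandits. Adapting the multi-scale method of [DDFG24, PR24], they proved the bound $45\,T\log(d\log T)/\log T$. To our knowledge it has not been improved, and it leaves three gaps.

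- It controls only pseudo-regret against an oblivious adversary. A high-probability bound on realized regret is the open question of [KPMP26].
- It guarantees average regret $\varepsilon$ only after $d^{\Theta(1/\varepsilon)}$ days, however small $m$ is. At polynomial horizons the bound is therefore linear in $T$.
- The accompanying lower bound, $\Omega(T/\log^6T)$, does not show whether linear regret is necessary there.

This leads to our question.

> *How much swap regret is unavoidable after polynomially many days, and can an efficient learner attain this amount on the actions it actually plays?*

| Work | Days for average swap regret $\varepsilon$ | Time per day |
|---|---|---|
| [Ito20] | $O(N^2/\varepsilon^2)$ | $\mathrm{poly}(N)$ |
| [DDFG24] | $N\,(L/\varepsilon)^{O(1/\varepsilon)}$ | $\mathrm{poly}(N,1/\varepsilon)$ |
| [KPMP26] (pseudo-regret, oblivious) | $(d/\varepsilon)^{O(1/\varepsilon)}$ | $\mathrm{poly}(d,1/\varepsilon)$ |
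| **This work** (realized, adaptive) | $d\,(L/\varepsilon)^{O(1/\varepsilon)}$ | $\mathrm{poly}(d,1/\varepsilon)$ |
| **This work**, fixed $\varepsilon$ | $O_\varepsilon\big(dL^{\lfloor1/\varepsilon\rfloor}\big)$ | $\mathrm{poly}(d)$ † |
| Lower bound [DFG+24], large $m$ | $\exp\Omega(\min\{d^{1/14},\varepsilon^{-1/6}\})$ | |
| **Lower bound, this work**, fixed $\varepsilon$ | $\Omega_\varepsilon\big(dm\,(L/\log L)^{\lfloor1/\varepsilon\rfloor-1}\big)$ | |

*Table 1. The rows with fixed $\varepsilon$ assume $1/\varepsilon\notin\mathbb Z$. The last row also assumes $m\ge2$ and large $d$. † For nonnegative element rewards, or given an exponential-weights sampler.*

**Our contributions.**

**Theorem** (abridged; see Section 4).

1. *For every action set with a linear optimization oracle, a polynomial-time algorithm has realized swap regret $O(T\log(m\log T)/\log(T/d))$ with high probability against adaptive adversaries.*
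2. *For fixed $\varepsilon\in(0,1)$ with $1/\varepsilon\notin\mathbb Z$ and $m\ge2$, average swap regret $\varepsilon$ takes $d\,m^{\lfloor1/\varepsilon\rfloor}$ days in the worst case, up to factors polylogarithmic in $d$.*
3. *Let $m=d^\alpha$ and $T=d^\beta$, where $K-1<(\beta-1)/\alpha<K$ for an integer $K\ge1$. Then the minimax swap regret is $(1/K+o(1))T$.*

For example, with $m=\sqrt d$ and $T=d^{2.75}$ the minimax swap regret is $(1/4+o(1))T$. The bound of [KPMP26] exceeds $T$ until $T\ge d^{45}$. If $m=d^{o(1)}$, our average regret already tends to zero at $T=d^{1.01}$.

Our lower bounds hold for pseudo-regret against oblivious adversaries, so items 2 and 3 also hold in the model of [KPMP26].

**Technical overview.** Like [DDFG24, PR24], we mix $K$ learners that run at different time scales. Like [KPMP26], we give them a common reward estimator. In [KPMP26], each scale multiplies the horizon by $\mathrm{poly}(d)$. We pay for bandit feedback only once. A block of about $dL$ days is long enough for three tasks:

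- The fastest learner competes with the best action of the block.
- The average reward of the block is estimated for all actions. Slower learners then have nearly full information, and each costs only a factor of about $L$.
- Each slower learner plays from a frozen menu of about $d$ actions. Every entry is used about $L$ times, which suffices for concentration over all swap functions at once.

The lower bound has the same shape. It uses a randomly labelled tree of degree about $L$, and hides in every leaf a bandit problem that takes about $dm$ days to solve. One swap function then gains about $1/K$ per day, whether the learner plays a new action or reuses an old one. Appendix A gives the origins of the individual tools.

## 2 Preliminaries

**Combinatorial bandits.** Let $d\ge2$ and $1\le m\le d$. The action set $\mathcal A\subseteq\{0,1\}^d$ has $N\ge2$ members, each with at most $m$ ones. Logarithms are natural, and $\max\{m,\log d,\log N\}\le L\le d$. Define
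$$h(x)=\max_{M\in\mathcal A}x\cdot M,\qquad \|x\|_{\mathcal A}=\max_{M\in\mathcal A}|x\cdot M|,$$
$$\mathcal R=\{R:\ 0\le R\cdot M\le1\text{ for all }M\in\mathcal A\},\qquad \mathcal R_+=\mathcal R\cap\mathbb R^d_{\ge0}.$$

On day $t$ the adversary picks $R_t\in\mathcal R$. The learner picks $M_t\in\mathcal A$ and observes $r_t=R_t\cdot M_t$. An *adaptive* adversary may use the entire past, but not the coins that select $M_t$. An *oblivious* adversary fixes all rewards in advance. The *oracle* returns a maximizer of $x\cdot M$ over $\mathcal A$ for any $x\in\mathbb R^d$, breaking ties by a fixed rule.

**Notions of regret.** The realized swap regret and the swap pseudo-regret are
$$\mathrm{Swap}_T=\max_{\phi:\mathcal A\to\mathcal A}\sum_{t=1}^TR_t\cdot(\phi(M_t)-M_t),\qquad
\overline{\mathrm{Swap}}_T=\max_{\phi:\mathcal A\to\mathcal A}\mathbb E\sum_{t=1}^TR_t\cdot(\phi(M_t)-M_t).$$
Clearly $\overline{\mathrm{Swap}}_T\le\mathbb E\,\mathrm{Swap}_T$. The realized swap regret of an interval lies between zero and its length, and it is subadditive over consecutive intervals.

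**A maximal inequality.** Let $X_1,\dots,X_J$ each be a sum of $n$ martingale differences of absolute value at most $b$ and conditional variance at most $v$. Then
$$\mathbb E\max_jX_j\le2\sqrt{nv\log J}+b\log J.\tag{1}$$
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E\max_jX_j\le(\log J)/\eta+\eta nv$ for all $0<\eta\le1/b$. Optimizing $\eta$ gives (1).

## 3 Swap-ComMenu: An Algorithm for Realized Swap Regret

### 3.1 The algorithmic framework

The algorithm has three variants. They differ in the class $\mathcal C$ known to contain the rewards, in a parameter $\lambda$, and in a family of distributions $(\pi_\theta)_{\theta\in\mathbb R^d}$ on $\mathcal A$, defined in Section 3.2.

| Variant | $\mathcal C$ | $\lambda$ | $\pi_\theta$ |
|---|---|---|---|
| (a) | $\mathcal R_+$ | $1$ | perturbed leader |
| (b) | $\mathcal R$ | $3m$ | perturbed leader |
| (c) | $\mathcal R$ | $1$ | exponential weights |

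Fix an integer $K\ge2$ and $0<\gamma\le\min\{1/K,1/20\}$. Set
$$s=\lceil d/\gamma^2\rceil,\qquad B=\lceil dL/\gamma^5\rceil,\qquad H=\lceil2\lambda L/\gamma^2\rceil,\qquad T_0=BH^{K-2}.$$
The algorithm restarts after each *epoch* of $T_0$ days. For $1\le k\le K-1$, split the epoch into consecutive *$k$-intervals* of $BH^{k-1}$ days. The $1$-intervals are called *blocks*. For an interval $I$, write $R_I=\sum_{t\in I}R_t$.

Exploration uses a list $S$ of actions, possibly with repetitions, that spans $\operatorname{span}\mathcal A$. Let $\Sigma=|S|^{-1}\sum_{M\in S}MM^\top$, and let $\Sigma^+$ be its pseudo-inverse. Define three random vectors:

- $U$ equals $0$ with probability $1-\gamma$. Otherwise it equals $\Sigma^+M/\gamma$, with $M$ uniform in $S$.
- $\xi=2\sigma U$, where $\sigma$ is an independent uniform sign.
- $\Xi_n$ is a sum of $n$ independent copies of $\xi$.

The learner can simulate all three without playing.

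> **Algorithm 1: one epoch of Swap-ComMenu**
>
> Compute $S$ by Lemma 3.2. On each day $t$, which is the $i$-th day of its block:
>
> 1. *Menus.* For each $k$ such that a $k$-interval starts today, draw a new level-$k$ menu of $s$ independent samples from $\pi_\theta$. Here $\theta$ is the sum of $Y_I$ over the earlier $k$-intervals $I$ of the current $(k+1)$-interval. For $k=K-1$, take $\theta=0$.
> 2. *Sampling.* With probability $\gamma$, explore by playing a uniform member of $S$. Otherwise choose a level $k\in\{0,\dots,K-1\}$ uniformly.
>    - If $k\ge1$, play a uniform entry of the level-$k$ menu.
>    - If $k=0$, play the oracle's answer to $\widehat\theta_{i-1}+\Xi_{B-i}$. Here $\widehat\theta_{i-1}$ is the sum of the estimates from the earlier days of the block, and $\Xi_{B-i}$ is drawn afresh.
> 3. *Estimation.* Let $U_t=\Sigma^+M_t/\gamma$ on an exploration day, and $U_t=0$ otherwise. Set $\widehat R_t=r_tU_t$.
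> 4. *Projection.* If a block $I$ ends, choose $Y_I\in\arg\min_{Y\in\mathcal C}\|Y-\widehat\theta_B/B\|_{\mathcal A}$. For a longer interval, $Y_I$ is the average of these vectors over its blocks.

When analysing an epoch, we condition on the earlier epochs and on $S$. The symbol $\mathbb E_t$ also conditions on everything before Step 2 of day $t$, including $R_t$.

Let $x_{k,t}$ be the mean of the action that level $k$ would play on day $t$. For $0\le k\le K-2$, the external regret of level $k$ over the epoch is
$$\mathrm{Reg}_k=\sum_{(k+1)\text{-intervals }I}h(R_I)-\sum_tR_t\cdot x_{k,t}.$$

The following lemma, proved in Appendix C, extends the telescoping argument of [DDFG24, PR24] to realized play.

**Lemma 3.1 (Decomposition of realized swap regret).** *The expected realized swap regret of an epoch is at most*
$$\Big(\frac1K+4\gamma\Big)T_0+\frac{1-\gamma}K\sum_{k=0}^{K-2}\mathbb E\,\mathrm{Reg}_k.$$

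### 3.2 Instantiating the exploration and the learners

The four lemmas of this section are proved in Appendix D. Call $S$ *good* if $\mathbb E\|\Xi_B\|_{\mathcal A}\le\gamma B$.

**Lemma 3.2 (Exploration).** *With $\mathrm{poly}(d,1/\gamma)$ operations and oracle calls, one can compute a spanning list $S$ of length at most $9d^2$ that is good with probability at least $1-\gamma$.*

This one condition controls both the estimates and the fastest learner.

**Lemma 3.3 (One block).** *If $S$ is good, then every block $I$ satisfies*
$$\mathbb E\|\widehat\theta_B-R_I\|_{\mathcal A}\le\gamma B\qquad\text{and}\qquad\mathbb E\Big[h(R_I)-\sum_{t\in I}R_t\cdot x_{0,t}\Big]\le2\gamma B.$$

We now define $\pi_\theta$. Let $\eta=\gamma/\lambda$. In variant (c), $\pi_\theta(M)\propto e^{\eta\theta\cdot M}$. In variants (a) and (b), $\pi_\theta$ is the law of the oracle's answer to
$$\eta\theta+Z-Z_0\mathbf 1,$$
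where $Z_0$ and the $d$ coordinates of $Z$ are independent standard exponentials. Let $x(\theta)$ be the mean of $\pi_\theta$.

**Lemma 3.4 (Slow learners).** *In each variant, for all $Y_1,\dots,Y_H\in\mathcal C$ and $\theta_j=Y_1+\dots+Y_j$,*
$$h(\theta_H)-\sum_{j=1}^HY_j\cdot x(\theta_{j-1})\le2\gamma H.$$

An adaptive adversary can learn a menu while it is in use. We therefore need menus to be accurate for all rewards simultaneously.

**Lemma 3.5 (Menus).** *Let $\bar a$ be the average of $s$ independent samples from a distribution on $\mathcal A$ with mean $x$. Then $\mathbb E\sup_{R\in\mathcal R}R\cdot(x-\bar a)\le\gamma$.*

**Theorem 3.6 (No external regret).** *If $S$ is good, then $\mathbb E\,\mathrm{Reg}_k\le7\gamma T_0$ for $0\le k\le K-2$.*

### 3.3 Proof of Theorem 3.6

For $k=0$, sum Lemma 3.3 over the blocks.

For $k\ge1$, write $\bar R_I=R_I/|I|$. This vector lies in $\mathcal C$ by convexity. For a block $I$, the choice of $Y_I$ therefore gives
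$$\|Y_I-\bar R_I\|_{\mathcal A}\le2\|\widehat\theta_B/B-\bar R_I\|_{\mathcal A}.$$
By Lemma 3.3, $\mathbb E\|Y_I-\bar R_I\|_{\mathcal A}\le2\gamma$. Averaging extends this bound to every $k$-interval.

Consider a $(k+1)$-interval made of the $k$-intervals $I_1,\dots,I_H$. Let $\bar a_j$ be the average of the level-$k$ menu on $I_j$. Lemma 3.4 with $Y_j=Y_{I_j}$ gives, on every sample path,
$$h\Big(\sum_j\bar R_{I_j}\Big)-\sum_j\bar R_{I_j}\cdot\bar a_j\le2\gamma H+2\sum_j\|Y_{I_j}-\bar R_{I_j}\|_{\mathcal A}+\sum_j\sup_{R\in\mathcal R}R\cdot\big(x(\theta_{j-1})-\bar a_j\big).$$
Apply Lemma 3.5 conditionally at the start of each $I_j$. The right side then has expectation at most $7\gamma H$. Multiply by $BH^{k-1}$ and sum over the $(k+1)$-intervals. ∎

## 4 Main Result

### 4.1 Swap regret bounds

**Theorem 4.1 (Realized swap regret).** *Let $K\ge2$ and $0<\gamma\le\min\{1/K,1/20\}$. For every action set, every adaptive adversary with rewards in $\mathcal C$, every $T$ and every $\delta\in(0,1)$, Swap-ComMenu satisfies*
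$$\mathrm{Swap}_T\le\Big(\frac1K+12\gamma\Big)T+T_0+\sqrt{T_0T\log(1/\delta)}$$
*with probability at least $1-\delta$, where*
$$T_0\le\frac d{\gamma^3}\Big(\frac{3\lambda L}{\gamma^2}\Big)^{K-1}.$$
*The bound also holds in expectation, without the square-root term.*

*Proof.* Condition on the history before an epoch. If $S$ is good, Lemma 3.1 and Theorem 3.6 bound the epoch's expected realized swap regret by $(1/K+11\gamma)T_0$. The event that $S$ is not good adds at most $\gamma T_0$.

Each epoch's regret lies in $[0,T_0]$. Use subadditivity, apply the Azuma–Hoeffding inequality to the $\lfloor T/T_0\rfloor$ complete epochs, and charge $T_0$ for the remaining days. The bound on $T_0$ follows from $B\le2dL/\gamma^5$ and $H\le3\lambda L/\gamma^2$. ∎

**Corollary 4.2 (Rate).** *Let $T\ge3d$. With suitable $K$ and $\gamma$, variant (b) uses $\mathrm{poly}(d,\log T)$ operations and oracle calls per day. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
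$$\mathrm{Swap}_T\le O\Big(\frac{T\log(m\log T)}{\log(T/d)}\Big)+d^{1/4}T^{3/4}\sqrt{\log(1/\delta)}.$$

*Proof.* Put $\tau=\log(T/d)$ and
$$\gamma=1/\lceil20\tau\rceil,\qquad Q=9mL/\gamma^5,\qquad K=\lceil\tau/(2\log Q)\rceil.$$
Since $L\le m\log T$, we have $\log Q=O(\log(m\log T))$. If $K=1$, the claim follows from $\mathrm{Swap}_T\le T$.

Otherwise $2\le K\le1/\gamma$ and $T_0\le dQ^{K-1}\le\sqrt{dT}\le T/\tau$. Apply Theorem 4.1, noting that $1/K\le2(\log Q)/\tau$. The running time is verified in Section 4.2. ∎

The horizon need not be known. Restart with guesses $3d,6d,12d,\dots$, and note that Theorem 4.1 also covers an unfinished period. Periods shorter than $\sqrt{dT}$ last $O(\sqrt{dT})$ days in total. A union bound over the $O(\tau)$ longer periods gives Corollary 4.2 up to a constant factor.

The next theorem, proved in Appendix B, shows that the term $1/K$ is the right one.

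**Theorem 4.3 (Lower bound).** *Let $2\le m\le d$, $K\ge1$ and $0<\gamma\le\min\{1/K,1/20\}$. Suppose that*
$$H_*:=\Big\lfloor\frac{\gamma^4L}{324\log L}\Big\rfloor\ge2\qquad\text{and}\qquad T\le\frac{\gamma^6dm}{5000}\,H_*^{K-1}.$$
*Then there is an action set on which every learner has $\overline{\mathrm{Swap}}_T\ge(1/K-8\gamma)T$ for some fixed sequence of rewards in $\mathcal R_+$.*

Let $\mathrm{Val}(d,m,T)$ be the minimax value of $\mathbb E\,\mathrm{Swap}_T/T$ against adaptive adversaries with rewards in $\mathcal R$, on the worst action set.

**Corollary 4.4 (Tightness).** *Let $m\ge2$ and $d\to\infty$.*

1. *Fix $\varepsilon\in(0,1)$ with $1/\varepsilon\notin\mathbb Z$, and let $k=\lfloor1/\varepsilon\rfloor$. There are $C_\varepsilon,c_\varepsilon>0$ such that $\mathrm{Val}\le\varepsilon$ for $T\ge C_\varepsilon dL^k$, and $\mathrm{Val}>\varepsilon$ for $T\le c_\varepsilon dm(L/\log L)^{k-1}$.*
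2. *Let $m=d^{\alpha+o(1)}$ and $T=d^{\beta+o(1)}$, with $0<\alpha\le1<\beta$ and $(\beta-1)/\alpha\notin\mathbb Z$. Then*
$$\mathrm{Val}(d,m,T)\longrightarrow\frac1{\lceil(\beta-1)/\alpha\rceil}.$$
3. *Let $\kappa=\log(T/d)/\log L$. If $0<\log(T/d)\le L^{1/5}$, then $\mathrm{Val}=\Theta(1/\lceil\kappa\rceil)$. If $\kappa\to\infty$ and $\kappa=L^{o(1)}$, then $\mathrm{Val}=(1+o(1))/\kappa$.*

*All three statements remain true for pseudo-regret, for oblivious adversaries, and for rewards in $\mathcal R_+$.*

*Proof.* Unless stated otherwise, upper bounds use variant (c). The upper bounds hold in the hardest of the listed models and the lower bounds in the easiest. Note that $L\ge\log d\to\infty$.

(1) We have $1/(k+1)<\varepsilon<1/k$. For a small constant $\gamma$, apply Theorem 4.1 with $K=k+1$ and $T\ge T_0/\gamma$. Apply Theorem 4.3 with $K=k$.

(2) Let $K=\lceil(\beta-1)/\alpha\rceil$ and fix a small $\gamma$. If $K\ge2$, then $T_0\le d^{1+(K-1)\alpha+o(1)}=o(T)$. If $K=1$, the upper bound is trivial. Theorem 4.3 applies up to horizon $d^{1+K\alpha-o(1)}$, which exceeds $T$. Now let $\gamma\to0$.

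(3) In the first range $m\log T\le2L^2$. The upper bound thus follows from Corollary 4.2 (integrated over $\delta$) and $\mathrm{Val}\le1$.

For the lower bound take $K=6\lceil\kappa\rceil+13$ and $\gamma=1/(20K)$. For large $L$ we have $\gamma\ge L^{-1/5}$, $H_*\ge L^{1/6}$ and $\gamma^6m/5000\ge L^{-2}$. So Theorem 4.3 covers $T=dL^\kappa$ and gives $\mathrm{Val}\ge0.6/K$.

In the second range, fix $c\in(0,1)$ and take $\gamma=\kappa^{-2}=L^{-o(1)}$. With $K=\lfloor(1-c)\kappa\rfloor$, Theorem 4.1 has $T_0\le dL^{(1+o(1))K}=o(T/\kappa)$. With $K=\lceil(1+c)\kappa\rceil$, Theorem 4.3 applies up to horizon $dL^{(1-o(1))K}\ge T$. Let $c\to0$. ∎

In particular, the rate in Corollary 4.2 is optimal up to a constant factor at every polynomial horizon $T\ge dL$, provided that $m\ge\log^5d$.

### 4.2 Per-iteration complexity in standard settings

We count arithmetic operations, draws of standard random variables and oracle calls. The numbers $K,s,B,H$ and $|S|$ are all $\mathrm{poly}(d,1/\gamma)$. Each level stores one menu and a constant number of running sums.

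Step 4 is a linear program in $Y$ and one extra variable for the norm. Four oracle calls separate its constraints, so the ellipsoid method solves it in time polynomial in $d$ and the bit length of the block's data [GLS88].

Variants (a) and (b) therefore run in polynomial time on $m$-sets, matroid bases, paths in acyclic graphs, and full or truncated permutations. Actions need not have equal size. Variant (c) also requires samples from exponential weights. These are available by dynamic programming for $m$-sets and paths, and by the matrix-tree theorem for spanning trees.

## 5 Conclusion

Realized swap regret in combinatorial bandits can be minimized efficiently against adaptive adversaries. When $m$ is a power of $d$, its optimal average passes through the values $1,\frac12,\frac13,\dots$, with transitions near $T=dm,dm^2,dm^3,\dots$.

We locate these transitions only up to polylogarithmic factors, and we do not claim tightness for $m=1$ or for $\log(T/d)>L^{1/5}$. For signed element rewards with only an optimization oracle, each additional level costs our algorithm a factor $mL$ instead of $L$. We do not know whether this loss is necessary.

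## A Further Related Work

**Lower bounds.** Tree-structured adversaries for swap regret appear in [DDFG24, PR24, DFG+24]. As reported in [Tang], Zou (2026) determined the full-information swap regret with $N$ unstructured actions up to constant factors, including a lower bound of $(\log N)^{\Omega(1/\varepsilon)}$ days. Exponential dependence on $1/\varepsilon$ was therefore already known in that model. Theorem 4.3 gives the exact constant $1/K$ for sparse linear actions, together with the multiplicative cost $d$ of bandit feedback.

Choosing a deviation according to an early use of the action parallels the calibration lower bounds of [Tang]. The leaves of our tree are multi-task bandits with shared noise, in the manner of [CHK17, Ito+19].

**Algorithmic tools.** Level 0 uses random playouts [RSS12, RS16]. The stability argument for variant (a) is that of [KV05, NB16]. Lemma 3.2 combines Wynn's greedy design [Wyn70] with the idea of controlling an expected supremum through an oracle [KJKJ20]. In calibration, [FM26, Tang] pass from distributions to sampled predictions by repeating each distribution over a block. Recent efficient algorithms for external regret include [BCC26, Wei26].

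## B Lower Bound

We prove Theorem 4.3.

### B.1 The construction

**Actions.** Set
$$q=\lceil8/\gamma\rceil\le9/\gamma,\qquad g=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\Big\lfloor\frac d{2q}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac d{2g}\Big\rfloor,\qquad b=\lfloor\log_qn\rfloor.$$
Since $H_*\ge2$ and $L\ge2$, we have $d\ge L\ge400/\gamma^4\ge2q$. Hence $g\ge m/(4q)$, $n\ge q$ and $gn\ge d/4$.

Take $2g$ disjoint groups of $n$ elements. An action picks one element from each group. These actions are the paths through a chain of parallel edges.

The last $g$ groups are *search groups*. In each of the first $g$ groups, label the elements by strings in $[q]^b$, using every string at least once. An action then spells $gb$ digits, and every sequence of digits is spelled by some action. The indicator that a given digit has a given value is linear in the action, with nonnegative coefficients.

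We claim that
$$gb\ge\frac L{12q}\ge\frac{\gamma L}{108}.$$
If $g=\lfloor d/(2q)\rfloor$, this follows from $g\ge d/(4q)$ and $b\ge1$. Otherwise $m/3\le g\le m/2$. Then $ed/m\le e(n+1)\le n^2$, so $b\ge\log(ed/m)/(4\log q)$, and the claim follows again.

Let $\ell=\lceil2\gamma^{-2}\log L\rceil\le3\gamma^{-2}\log L$. Then $(K-1)H_*\ell\le\gamma L/108$. We can therefore reserve disjoint *cells* of $\ell$ digits, indexed by $(j,i)\in[K-1]\times[H_*]$.

**Time.** Set $\nu=\lfloor\gamma^4g^2/16\rfloor$ and $B_*=\lfloor\gamma n(\nu+1)\rfloor$. Since $\gamma n\ge8$,
$$B_*\ge\frac{\gamma^5ng^2}{32}\ge\frac{\gamma^6dm}{5000}.$$
Take a complete ordered $H_*$-ary tree of depth $K-1$. It has $W=H_*^{K-1}$ leaves and at most $2W$ nodes. Give each leaf $B_*$ consecutive days, from left to right, and stop after day $T\le B_*W$. Let $\operatorname{path}(u)$ be the set of $K-1$ non-root nodes on the path from the root to the leaf $u$.

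**Rewards.** Draw the following objects independently, and call their collection $\omega$.

- Each non-root node $v$ gets a uniform word $w_v\in[q]^\ell$. If $v$ has depth $j$ and is the $i$-th child of its parent, its cell is $(j,i)$. Let $f_v(M)$ be the fraction of digits in that cell on which $M$ agrees with $w_v$.
- Each leaf $u$ gets a uniform $z_u\in[n]^g$. Let $c_u(M)$ be the fraction of search groups in which $M$ agrees with $z_u$.
- Each day $t$ gets a noise variable $\zeta_t$ with density $2\sin^2(\pi y)$ on $[0,1]$.

On a day $t$ of leaf $u$, set
$$R_t\cdot M=\frac{1-\gamma}KF_u(M)+\gamma\zeta_t,\qquad F_u(M)=c_u(M)+\sum_{v\in\operatorname{path}(u)}f_v(M).$$
The term $\gamma\zeta_t$ is implemented by adding it to every element of one group. Thus $R_t\in\mathcal R_+$.

For a fixed action $M$, the variable $\ell f_v(M)$ is binomial with parameters $\ell$ and $1/q$. The Chernoff bound gives
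$$\Pr[f_v(M)>\gamma]\le\Big(\frac e{q\gamma}\Big)^{\gamma\ell}\le e^{-\gamma\ell}\le L^{-2K}\le\frac{\gamma^2}{2W^2}.\tag{2}$$
The last step uses $W\le L^{K-1}$ and $L^2\ge2/\gamma^2$.

### B.2 The learner cannot solve a leaf

**Lemma B.1.** *If the leaf $u$ receives $B'\le B_*$ days, then $\mathbb E\sum_tc_u(M_t)\le2\gamma B'$, where the sum is over those days.*

*Proof.* Fix a search group $i$. Condition on the learner's coins and on all of $\omega$ except $z_u(i)$ and the noise during $u$. Let $N_a$ count the days of $u$ on which the learner picks element $a$ in group $i$. Let $\mathbb E_a$ refer to the run with $z_u(i)=a$. Let $\mathbb E_0$ refer to the run in which group $i$ contributes nothing to $c_u$.

Fix $a$. Each day's noise is independent of that day's action. We may therefore read the noise from one i.i.d. sequence on the days when $a$ is picked, and from another on the remaining days. The two runs then differ only by a shift of the first sequence by
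$$\Delta=\frac{1-\gamma}{Kg\gamma}\le\frac1{g\gamma}.$$

Let $\psi$ be the square root of the noise density, extended by zero. It is absolutely continuous with $\|\psi'\|_2=\pi$, so $\|\psi-\psi(\cdot-\Delta)\|_2\le\pi\Delta$. This Hellinger distance bounds total variation, and its square is subadditive over products. Hence the first $\nu$ terms of the shifted and unshifted sequences can be coupled to agree, except with probability at most $\pi\Delta\sqrt\nu\le\pi\gamma/4$.

If they agree and $N_a\le\nu$ in the unshifted run, the two runs coincide. By Markov's inequality,
$$\mathbb E_aN_a\le\mathbb E_0N_a+B'\Big(\frac{\pi\gamma}4+\frac{\mathbb E_0N_a}{\nu+1}\Big).$$
Since $\sum_a\mathbb E_0N_a=B'\le B_*$, we obtain
$$\frac1n\sum_a\mathbb E_aN_a\le B'\Big(\frac\gamma8+\frac{\pi\gamma}4+\gamma\Big)\le2\gamma B'.$$
Average over the search groups. ∎

### B.3 The swap function

For a leaf $a$, choose an action $A_a$ with two properties:

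- It agrees with $z_a$ in all search groups.
- It spells $w_v$ in the cell of every node $v$ whose parent is an ancestor of $a$.

These nodes have distinct cells, so $A_a$ exists. For all leaves $a\le u$ and all actions $M$,
$$F_u(A_a)-F_u(M)\ge1-c_u(M)-\sum_{v\in\operatorname{path}(u)\setminus\operatorname{path}(a)}f_v(M).\tag{3}$$
To see this, let $j=|\operatorname{path}(u)\cap\operatorname{path}(a)|$. The shared nodes contribute at most $j$ to $F_u(M)$. If $a=u$, then $F_u(A_a)=K=j+1$. If $a<u$, then $A_a$ matches the words of the first $j+1$ nodes of $\operatorname{path}(u)$, so again $F_u(A_a)\ge j+1$.

Let $p_u(M)$ be the expected number of plays of $M$ during leaf $u$, conditional on $\omega$. Let $P(M)=\sum_up_u(M)$, so that $\sum_MP(M)=T$. Define
$$a(M)=\text{the first leaf }u\text{ with }p_u(M)\ge\gamma P(M)/W,\qquad\phi_\omega(M)=A_{a(M)}.$$
This swap function depends on $\omega$ but not on the learner's coins. It is therefore admissible for pseudo-regret.

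Say that a node *starts after* $a$ if all its leaves come after $a$. Call $M$ *lucky after* $a$ if $f_v(M)>\gamma$ for some node $v$ that starts after $a$. Call a pair $(u,M)$ *bad* if $u<a(M)$, or if $M$ is lucky after $a(M)$. We bound the total weight $p_u(M)$ of the bad pairs.

Pairs with $u<a(M)$ have total weight at most $\sum_M\gamma P(M)=\gamma T$.

Since $P(M)\le(W/\gamma)\,p_{a(M)}(M)$, the pairs of the second kind have total weight at most
$$\frac W\gamma\sum_a\sum_Mp_a(M)\,\mathbf 1\{M\text{ is lucky after }a\}.$$
The number $p_a(M)$ is determined by the rewards up to the end of leaf $a$. It is thus independent of the words of the nodes that start after $a$. By (2) and a union bound over nodes, the display has expectation at most
$$\frac W\gamma\cdot T\cdot2W\cdot\frac{\gamma^2}{2W^2}=\gamma T.$$

Now let $G(u,M)=\big(F_u(\phi_\omega(M))-F_u(M)\big)/K$. If $(u,M)$ is not bad, every node in the sum in (3) starts after $a(M)$, so
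$$G(u,M)\ge\frac1K-\gamma-c_u(M).$$
If $(u,M)$ is bad, then $G(u,M)\ge-1\ge1/K-2$. The bad pairs have expected weight at most $2\gamma T$. Together with Lemma B.1, this gives
$$\mathbb E\sum_{u,M}p_u(M)\,G(u,M)\ge\Big(\frac1K-\gamma-2\gamma-4\gamma\Big)T.$$

The noise cancels in reward differences. So, for fixed $\omega$, the expected gain of $\phi_\omega$ is $1-\gamma$ times the sum inside this expectation. For some $\omega$ it is at least $(1-\gamma)(1/K-7\gamma)T\ge(1/K-8\gamma)T$. That $\omega$ fixes the required reward sequence. ∎

## C Proof of Lemma 3.1

Let $p=(1-\gamma)/K$. On exploration days and level-0 days, any swap function earns at most $1$ per day. The expected number of these days is $(\gamma+p)T_0$.

For $k\ge1$ and $j\in[s]$, let $\chi_t^{k,j}$ indicate that entry $j$ of the level-$k$ menu is selected on day $t$. Then $\mathbb E_t\chi_t^{k,j}=p/s$. This entry is a single action throughout a $k$-interval $I$. On the days of $I$ when it is selected, every swap function therefore earns at most
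$$h\Big(\sum_{t\in I}\chi_t^{k,j}R_t\Big)\le\frac ps\,h(R_I)+\sum_{\text{blocks }I'\subseteq I}h\Big(\sum_{t\in I'}\big(\chi_t^{k,j}-\tfrac ps\big)R_t\Big).$$

Each term in the last sum is a maximum of $N$ martingales. Their increments are bounded by $1$ and have conditional variance at most $1/(Ks)$. By (1), the term has expectation at most $2\sqrt{BL/(Ks)}+L$.

There are fewer than $Ks$ pairs $(k,j)$, and $KsL\le2dL/\gamma^3\le2\gamma^2B$. So the expected total of these terms for one block is at most
$$2\sqrt{BKsL}+KsL\le(2\sqrt2+2\gamma)\gamma B\le3\gamma B.$$
Summing over entries, intervals and levels gives
$$\mathbb E\max_\phi\sum_tR_t\cdot\phi(M_t)\le(p+4\gamma)T_0+p\sum_{k=1}^{K-1}\mathbb E\sum_{k\text{-intervals }I}h(R_I).$$

Every action has nonnegative reward. Discarding exploration and level $K-1$, we get
$$\mathbb E\sum_tR_t\cdot M_t\ge p\sum_{k=0}^{K-2}\mathbb E\sum_tR_t\cdot x_{k,t}.$$
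Subtract the two bounds, pairing level $k$ with the $(k+1)$-intervals. ∎

## D Analysis of Swap-ComMenu

### D.1 Proof of Lemma 3.2

Let $\mathcal V=\operatorname{span}\mathcal A$ and $d_0=\dim\mathcal V$. To find a basis of $\mathcal V$, repeatedly query the oracle on both signs of a basis of the orthogonal complement of the actions found so far.

We then apply [AK08, Proposition 2.5] within $\mathcal V$. It computes, with polynomially many operations and oracle calls, a basis $b_1,\dots,b_{d_0}\in\mathcal A$ in which every action has all its coefficients in $[-2,2]$. This basis is the initial list $S$.

Call $M$ *heavy* if $M^\top\Sigma^+M>2d_0$. Set $\rho=\gamma^2/(144d^3)$ and repeat the following phase.

1. Draw $\lceil\rho^{-1}\log(9d^2/\gamma)\rceil$ copies of $\Xi_B$. For each, use two oracle calls to find an action attaining $\|\Xi_B\|_{\mathcal A}$.
2. If one of these actions or a member of $S$ is heavy, append one such action to $S$. Otherwise stop.

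*Termination.* Regard $\Lambda=|S|\Sigma$ as an operator on $\mathcal V$. Its initial determinant is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Appending a heavy action to a list of length $j$ multiplies the determinant by $1+M^\top\Lambda^+M>1+2d_0/j$. At length $n$ the trace is at most $nm$, so
$$\Big(\frac n{3d_0}\Big)^{2d_0}\le\prod_{i=0}^{2d_0-1}\frac{n+i}{d_0+i}=\prod_{j=d_0}^{n-1}\Big(1+\frac{2d_0}j\Big)\le\det\Lambda\le\Big(\frac{nm}{d_0}\Big)^{d_0}.$$
Thus $n\le9d_0m\le9d^2$, and there are at most $9d^2$ phases.

*Quality.* Suppose that, in some phase, the action attaining $\|\Xi_B\|_{\mathcal A}$ is heavy with probability greater than $\rho$. That phase stops with probability at most $\gamma/(9d^2)$. Hence, with probability at least $1-\gamma$, the final list has two properties: none of its members is heavy, and the maximizer is heavy with probability at most $\rho$. We show that such a list is good.

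For any action $M$ that is not heavy, Cauchy–Schwarz gives $|\xi\cdot M|\le4d/\gamma$. Moreover,
$$\mathbb E(\xi\cdot M)^2=\frac4\gamma M^\top\Sigma^+M\le\frac{8d}\gamma.$$
Apply (1) with $\log(2N)\le2L$. The expected maximum of $|\Xi_B\cdot M|$ over these actions is at most
$$8\sqrt{BdL/\gamma}+8dL/\gamma\le(8\gamma^2+8\gamma^4)B\le\gamma B/2.$$

Since $\Lambda\succeq\sum_ib_ib_i^\top$, every action satisfies $M^\top\Sigma^+M\le4d_0|S|\le36d^3$. Hence $\|\Xi_B\|_{\mathcal A}\le72d^3B/\gamma$ always. The event that the maximizer is heavy contributes at most $\rho\cdot72d^3B/\gamma=\gamma B/2$ to the expectation. ∎

### D.2 Proof of Lemma 3.3

Under $\mathbb E_t$, the vector $U_t$ has the law of $U$. Also $\mathbb E_t\widehat R_t=\Sigma^+\Sigma R_t$, which has the same inner product as $R_t$ with every action.

*Estimation.* Let $f$ be convex, and let $\widehat R_t'$ be a conditionally independent copy of $\widehat R_t$. Jensen's inequality, symmetry and convexity give
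$$\mathbb E_tf(\widehat R_t-\mathbb E_t\widehat R_t)\le\mathbb E_tf\big(\sigma(\widehat R_t-\widehat R_t')\big)\le\mathbb E_tf(2\sigma r_tU_t)\le\mathbb Ef(\xi).$$
The last step holds because $r\mapsto f(2ru)+f(-2ru)$ is even and convex, hence nondecreasing on $[0,1]$.

Use this inequality to replace the increments $\widehat R_t-\mathbb E_t\widehat R_t$ by independent copies of $\xi$, from the last day of the block to the first. At each step the relevant function has the form $y\mapsto\mathbb E\|y_0+y+\Xi_n\|_{\mathcal A}$, with $y_0$ determined by the past, and it is convex. We obtain
$$\mathbb E\|\widehat\theta_B-R_I\|_{\mathcal A}\le\mathbb E\|\Xi_B\|_{\mathcal A}\le\gamma B.$$

*Regret.* Define the convex functions $\Psi_i(\theta)=\mathbb E\,h(\theta+\Xi_{B-i})$. Let $t$ be the $i$-th day of the block. Then $x_{0,t}$ is a subgradient of $\Psi_i$ at $\widehat\theta_{i-1}$. So
$$D(y)=\Psi_i(\widehat\theta_{i-1}+y)-\Psi_i(\widehat\theta_{i-1})-x_{0,t}\cdot y$$
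is convex and nonnegative, with $D(0)=0$. It follows that
$$D(r_tU_t)\le\tfrac12D(2U_t)\le\tfrac12\big(D(2U_t)+D(-2U_t)\big).$$
Taking expectations gives $\mathbb E_tD(\widehat R_t)\le\Psi_{i-1}(\widehat\theta_{i-1})-\Psi_i(\widehat\theta_{i-1})$. Equivalently,
$$\mathbb E_t\Psi_i(\widehat\theta_i)-R_t\cdot x_{0,t}\le\Psi_{i-1}(\widehat\theta_{i-1}).$$
Summing over the block,
$$\mathbb E\Big[h(\widehat\theta_B)-\sum_{t\in I}R_t\cdot x_{0,t}\Big]\le\Psi_0(0)\le\gamma B.$$
By the estimation bound, replacing $\widehat\theta_B$ with $R_I$ costs at most another $\gamma B$. ∎

### D.3 Proof of Lemma 3.4

In variant (c), the exponential-weights bound [CL06, Theorem 2.2] is $(\log N)/\eta+\eta H/8\le2\gamma H$.

Consider variants (a) and (b). The be-the-leader inequality [KV05] bounds the regret of the perturbed leader that already sees $Y_j$ by $1/\eta$ times the range of the perturbation over $\mathcal A$. With $y=\log(d/m)$, every action satisfies
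$$-mZ_0\le(Z-Z_0\mathbf 1)\cdot M\le my+\sum_i(Z_i-y)_+.$$
The right side has mean $L$, so the expected range is at most $L+m\le2L$. Thus
$$h(\theta_H)-\sum_jY_j\cdot x(\theta_j)\le2L/\eta\le\gamma H.\tag{4}$$

We next show that $\pi_\theta(M)\ge e^{-\gamma}\pi_{\theta+Y}(M)$ for all $Y\in\mathcal C$ and $M\in\mathcal A$. Ties have probability zero. Take a perturbation for which $M$ is the leader at $\theta+Y$. We shift it so that $M$ is the leader at $\theta$.

- In variant (a), add $\eta Y(i)$ to $Z_i$ for each element $i$ of $M$. Removing $Y$ and making this shift preserves the score of $M$ and increases no other score. The total shift is $\eta Y\cdot M\le\gamma$.
- In variant (b), add $2\eta M$ to $Z$ and $\eta$ to $Z_0$. The advantage of $M$ over any $M'\ne M$ grows by $\eta\|M-M'\|_1\ge\eta$. Removing $Y$ reduces it by at most $\eta$. The total shift is at most $(2m+1)\eta\le\gamma$.

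In both cases the shift is nonnegative and depends only on $M$ and $Y$. It multiplies the exponential density by at least $e^{-\gamma}$, which proves the claim.

Since $0\le Y_j\cdot M\le1$ for all actions, it follows that $Y_j\cdot x(\theta_{j-1})\ge Y_j\cdot x(\theta_j)-\gamma$. Combine this with (4). ∎

### D.4 Proof of Lemma 3.5

Let $C$ be the covariance matrix of the distribution, and let $y=x-\bar a$. Almost surely, $y$ lies in the range of $C$. Every $R\in\mathcal R$ satisfies $R^\top CR\le1$, so Cauchy–Schwarz gives $R\cdot y\le\sqrt{y^\top C^+y}$. Finally,
$$\mathbb E\,y^\top C^+y=\frac{\operatorname{rank}C}s\le\gamma^2,$$
and Jensen's inequality completes the proof. ∎
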